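# How Accurate Can Projection Pursuit Be? A Sharp Bound for Arbitrary Indices under the Skew-t Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the multivariate skew-t model, skewness and kurtosis are both maximal along the shape vector. This paper asks how accurately that direction can be estimated with a better projection index. The dimension $p$ is fixed, the degrees of freedom exceed four, and an index is any location-scale invariant Borel function of the $n$ projected observations. We prove an asymptotic lower bound for every index that is maximized over at most $n^{(p-1)/2+\kappa}$ random directions, with $\kappa<1/10$. The bound also holds for exact maximizers whose peak fills at least a fraction of order $n^{-\kappa}$ of a root-$n$ neighborhood. An explicit index, tuned to the asymmetry and tail parameters, attains it. The bound is strictly larger than the Cramér–Rao bound, by a factor that tends to $p+2$ when first the asymmetry vanishes and then the degrees of freedom diverge. In that regime it is beaten by the third-cumulant singular vector commonly used to start the maximization.

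**Keywords:** projection pursuit; skew-t distribution; convolution theorem; efficiency; skewness

## 1. Introduction

Projection pursuit (PP) summarizes multivariate data by the projection that maximizes an index of non-normality [1]. In several skewed models its target has a parametric meaning. Loperfido [2] showed that skewness and kurtosis select the shape vector of a skew-normal distribution. Arevalillo and Navarro [3] proved the same for the skew-t (ST) distribution, and they treated skewness for other scale mixtures in [4].

Two estimators are compared by simulation in [3]. Method 1 uses the dominant singular vector of the third cumulant matrix, which is the usual starting value for skewness maximization [5]. Method 2 is maximum likelihood, and it was usually more accurate. Since moments behave poorly under heavy tails, one might expect a better index to close the gap.

The efficiency of PP has been studied for particular families of smooth indices. In independent component analysis, the best one-unit FastICA nonlinearity is the score of the source [6,7], and FastICA has been compared with the Cramér–Rao bound [8]. Radojičić, Nordhausen and Virta [9] found the limit laws of skewness, kurtosis and their combinations under normal mixtures. Auddy and Yuan [10] showed that sample kurtosis is suboptimal in high dimension. These arguments use the form of the index.

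Here we determine the best accuracy of PP under the ST model without assuming any form for the index. It may be discontinuous, change with the sample size and depend on the true parameters. We restrict only the resolution at which it is maximized, and we allow a resolution polynomially finer than the statistical error.

Section 2 introduces the model and two information numbers. Section 3 gives the lower bound and an index that attains it. Section 4 compares the bound with the methods of [3], and Section 5 concludes. The proofs are in Appendix A.

## 2. Background and Motivation

### *2.1. The Skew-t Distribution in Canonical Form*

Consider the law $ST_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\eta,\nu)$ of [3]. Throughout, $p\ge2$, $\boldsymbol\eta\ne0$ and $4<\nu<\infty$ are fixed as $n\to\infty$. Put $q=p-1$ and $\alpha=(\boldsymbol\eta^\top\boldsymbol\Omega\boldsymbol\eta)^{1/2}$. An affine map brings an observation to the canonical form [11]

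$$X=(Y,W)=S\,(Z,G)\in\mathbb R\times\mathbb R^q .$$

Here $S^{-2}\sim\chi^2_\nu/\nu$, $Z$ has density $2\phi(z)\Phi(\alpha z)$, $G$ is standard normal, and the three are independent. The coordinate $Y$ is the projection on $\boldsymbol\eta$.

Up to location and scale, the projection on a direction $\boldsymbol d$ is $Y+\theta^\top W$. The norm $|\theta|$ is the tangent of the angle between $\boldsymbol d$ and $\boldsymbol\eta$ in the inner product $\boldsymbol\Omega$, with $|\theta|=\infty$ for a right angle. For an estimator $\hat\theta_n$ we write $\hat h_n=\sqrt n\,\hat\theta_n$ and define the asymptotic risk

$$\mathcal R=\lim_{M\to\infty}\liminf_{n\to\infty}E\min(|\hat h_n|^2,M).$$

Let $t_m$ and $T_m$ be the univariate Student density and distribution function. The density of $X$ at $x=(y,w)$ is

$$f(x)\propto(\nu+|x|^2)^{-(\nu+p)/2}\;T_{\nu+p}\Big(\alpha y\sqrt{\tfrac{\nu+p}{\nu+|x|^2}}\Big).$$

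Let $f_1$ be the density of $Y$, and put

$$F(x)=E(S^2\mid X=x)f(x),\qquad k(y)=\int F\,dw=\int w_1^2f\,dw .$$

Integration over $S$ gives

$$k(y)=2t_\nu(y)\,\frac{\nu+y^2}{\nu-1}\;T_{\nu-1}\Big(\alpha y\sqrt{\tfrac{\nu-1}{\nu+y^2}}\Big),$$

and differentiation under that integral gives

$$\nabla_wF=-wf,\qquad k'(y)+yf_1(y)=\frac\alpha\pi\Big(1+\frac{(1+\alpha^2)y^2}{\nu}\Big)^{-\nu/2}.\tag{1}$$

Both $f$ and $F$ are a power of $\nu+|x|^2$ times a function of $y/\sqrt{\nu+|x|^2}$ that is smooth and positive on $[-1,1]$. Hence, for $j\ge1$, the $j$th derivatives of their logarithms are $O((1+|x|)^{-j})$. The same holds for $f_1$ and $k$ as functions of $y$.

### *2.2. Two Information Numbers*

For real $a,c$, define

$$\ell_{a,c}=w\,\partial_y\log f-(a+cy)\nabla_w\log f,\qquad g_{a,c}=\frac{k'+(a+cy)f_1}{k},$$

$$I=\min_{a,c}\frac1q\,E|\ell_{a,c}(X)|^2,\qquad J=\min_{a,c}\int g_{a,c}^2\,k\,dy.\tag{2}$$

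The scores of the ST model that are odd in $w$ are spanned by the components of $w\,\partial_y\log f$, $\nabla_w\log f$ and $y\nabla_w\log f$. Only the first group moves the shape direction, and the even scores are orthogonal to all three. Thus $I$ is the efficient Fisher information for each coordinate of $\theta$, and $q/I$ is the Cramér–Rao benchmark for likelihood methods.

We will show that $J$ is the information available to PP. It does not depend on $p$. It is positive, because the right side of the second identity in (1) is positive and is not a constant multiple of $f_1$, so it cannot be an affine function times $f_1$.

## 3. Projection Pursuit with an Arbitrary Index

### *3.1. The Lower Bound*

An *index* is a Borel function $Q_n:\mathbb R^n\to\mathbb R$ such that $Q_n(u\mathbf x+v\mathbf 1)=Q_n(\mathbf x)$ for all $u\neq0$ and $v\in\mathbb R$. Write an i.i.d. canonical sample as $(\mathbf y,\mathbf W)\in\mathbb R^n\times\mathbb R^{n\times q}$, and put

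$$\mathbf x_h=\mathbf y+\mathbf Wh/\sqrt n,\qquad \Lambda_n(h)=Q_n(\mathbf x_h).$$

Fix $0<\kappa<1/10$. We consider two kinds of estimator.

**(a) Random search.** Draw $N_n\le n^{q/2+\kappa}$ independent uniform directions, independently of the data. Keep the one with the largest index, breaking ties at random.

**(b) A peak of volume at least $n^{-\kappa}$.** For all $0<r<M$, with probability tending to one,

$$\operatorname{vol}\Big\{h:\ |h-\hat h_n|\le r,\ \ \Lambda_n(h)>\operatorname*{ess\,sup}_{r<|h'-\hat h_n|\le M}\Lambda_n(h')\Big\}\ge n^{-\kappa}.$$

Case (a) places no condition on the index. Case (b) includes every root-$n$ consistent maximizer for which an increasing transformation of $\Lambda_n$ converges in law, locally uniformly, to a continuous process with a unique maximizer. In particular it covers the usual locally quadratic indices.

**Theorem 1.** *Let $Q_n$ be any sequence of indices, and let $\hat h_n$ satisfy (a) or (b). Every subsequential limit law of $\hat h_n$ on $\mathbb R^q$ is the convolution of $N_q(0,J^{-1}\mathrm{Id})$ with a probability measure. Moreover,*

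$$\mathcal R\ge (p-1)/J .$$

**Proof.** See Appendix A.2. □

The theorem rests on the following property of all indices. Let $\beta$ be smooth and compactly supported on $\mathbb R^p$, with $E(\beta(X)\mid Y)=0$. Fix $t\in\mathbb R^q$ and replace each $W_i$ by

$$\tilde W_i=W_i+\beta(X_i)\,t/\sqrt n.\tag{3}$$

A tilde marks quantities computed from $(\mathbf y,\tilde{\mathbf W})$. For a coordinate cube $A\subset\mathbb R^q$, let $\mu_A$ be the image under $\Lambda_n$ of Lebesgue measure on $A$. For signed measures on $\mathbb R$, put $\|\mu\|=\sup_\tau|\mu(\tau,\infty)|$.

**Proposition 1.** *For every sequence of indices, every fixed cube $A$ of side at most one and every $\kappa<1/10$,*

$$\|\mu_A-\tilde\mu_A\|=o_P(n^{-\kappa}).$$

**Proof.** See Appendix A.1. □

The perturbation (3) changes the log-likelihood by an amount of order one, yet it hardly changes the distribution of index values over any cube. PP must therefore behave as if $\beta$ were an unknown nuisance parameter, even when the ST model is known to hold.

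### *3.2. An Optimal Index*

Let $g=g_{a,c}$ attain $J$ in (2), and let $\psi'=g$. Let $\gamma_*>0$ be the standardized third moment of $Y$. For a vector $\mathbf x$ with nonzero sample skewness, let $\mathbf x^\circ$ be its affine image with sample mean $EY$, sample variance $\operatorname{Var}Y$ and positive sample skewness. For $0<r<\gamma_*$, define

$$Q_n^{\rm opt}(\mathbf x)=\exp\Big\{\frac1n\sum_{i=1}^n\psi(x_i^\circ)\Big\}$$

when the absolute sample skewness is at least $\gamma_*-r$, and put $Q_n^{\rm opt}(\mathbf x)=0$ otherwise. This index depends on $(\alpha,\nu)$, but not on the unknown direction.

**Theorem 2.** *If $r$ is small enough, the global maximizer of $Q_n^{\rm opt}$ satisfies (b), and $\hat h_n$ converges in law to $N_q(0,J^{-1}\mathrm{Id})$. Random search gives the same limit whenever $N_n/n^{q/2}\to\infty$.*

**Proof.** See Appendix A.3. □

Consequently, for random search with $n^{q/2}\ll N_n\le n^{q/2+\kappa}$, the minimum of $\mathcal R$ over all sequences of indices is exactly $(p-1)/J$.

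## 4. Application to the Two Estimation Methods

Recall that Method 1 of [3] estimates the direction by $\hat{\boldsymbol\Sigma}^{-1/2}\hat{\boldsymbol u}$. Here $\hat{\boldsymbol\Sigma}$ is the sample covariance matrix, and $\hat{\boldsymbol u}$ is the dominant right singular vector of the third cumulant matrix of the standardized sample. Put

$$\rho_m=2\pi t_m(0)^2=\frac2m\,\frac{\Gamma((m+1)/2)^2}{\Gamma(m/2)^2}.$$

**Theorem 3.**

*(i) For all $p\ge2$, $\alpha>0$ and $4<\nu<\infty$, we have $J<I$.*

*(ii) The loss near symmetry is*

$$\lim_{\alpha\to0}\frac IJ=\frac{\rho_{\nu+p}-\rho_\nu\{1-(\nu+p+1)^{-2}\}}{(1-1/\nu)\{\rho_\nu^{-1}-(1+1/\nu)\rho_\nu\}},\tag{4}$$

*and this tends to $p+2$ as $\nu\to\infty$.*

*(iii) For $\nu>6$ and small $\alpha$, Method 1 has a limit law $N_q(0,V\,\mathrm{Id})$, and*

$$\lim_{\nu\to\infty}\lim_{\alpha\to0}\,JV=\frac{p+26}{(p+6)^2}<1 .$$

**Proof.** See Appendix A.4. □

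Table 1 evaluates (4) at the dimensions and degrees of freedom used in [3].

**Table 1.** Risk of the best index divided by the Cramér–Rao bound, as $\alpha\to0$.

| | $p=2$ | $p=5$ | $p=10$ |
|---|---|---|---|
| $\nu=5$ | 2.8 | 3.7 | 4.5 |
| $\nu=10$ | 3.2 | 4.6 | 6.1 |
| $\nu\to\infty$ | 4 | 7 | 12 |

The loss comes from the mixing variable. The likelihood uses $|W|$ to learn about $S$, whereas the optimal index weights each $W_i$ by a function of $Y_i$ alone. For the skew-normal law, $\ell_{a,c}$ is already linear in $w$, and the two numbers in (2) agree.

Part (iii) has a computational implication. For $\nu>6$, sample skewness is locally quadratic around a nondegenerate population maximum (Appendix A.3), so its maximizer obeys Theorem 1. In the regime of (iii), iterating from Method 1 to the exact skewness maximizer therefore multiplies the risk by at least $(p+6)^2/(p+26)$. This factor exceeds $2$ for $p=2$ and grows linearly with $p$.

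## 5. Concluding Remarks

Under the ST model, the best risk of PP within classes (a) and (b) is $(p-1)/J$, which is strictly above the Cramér–Rao bound. No change of index within these classes removes the gap.

The results are asymptotic in fixed dimension, and the attaining index uses $(\alpha,\nu)$. The constant $J$ is sharp, but we do not claim that the exponent $1/10$ is. Theorem 1 makes no assertion about larger searches or narrower peaks. We have also not shown that $p+2$ is the largest value of $I/J$ over all parameters.

## Appendix A

Constants $C$ may depend on fixed quantities such as $p,\alpha,\nu,\beta,t,A$, but not on $n$ or the index.

### *Appendix A.1. Proof of Proposition 1*

The first lemma combines the Fourier argument of velocity averaging [12] with Rademacher–Menshov chaining.

**Lemma A1.** *Let $H:\mathbb R^2\to\mathbb R$ be Borel, $0<\sigma\le1/2$ and $0<l\le1$. Let $z$ be uniform on the unit disc, and let $(u,v)$ be an independent, uniformly rotated orthonormal frame. Then, for an absolute constant $C$,*

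$$E\sup_\tau\Big(\int_0^l\big[1\{H(z+su+\sigma v)>\tau\}-1\{H(z+su)>\tau\}\big]ds\Big)^2\le C\sigma\log^2(1/\sigma).$$

**Proof.** All points involved lie in the disc $D$ of radius $3$. For $B\subset D$, put

$$\Delta_B=\int_0^l[1_B(z+su+\sigma v)-1_B(z+su)]\,ds.$$

Extend the integral over $z$ to the plane and apply Plancherel's theorem:

$$E\Delta_B^2\le C\operatorname{area}(B)\,\sup_\omega\Big\{\min(2,\sigma|\omega|)^2\;E\min\Big(1,\frac2{|\omega^\top u|}\Big)^2\Big\}\le C\sigma\operatorname{area}(B).$$

The last step holds because the two factors in braces are at most $2\sigma|\omega|$ and $C/|\omega|$.

Choose $m=2^j$ with $\sigma^{-2}\le m<2\sigma^{-2}$. Cut $D$ into sets $B_1,\dots,B_m$ of equal area, in nondecreasing order of $H$, splitting level sets if necessary. Each set $D\cap\{H>\tau\}$ consists of a final run of the $B_i$ and part of one more.

A final run is a disjoint union of dyadic blocks, at most one of each size. By Cauchy–Schwarz, the supremum of $\Delta^2$ over runs has expectation at most $C(j+1)^2\sigma$.

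The remaining part contributes at most the largest length that either segment spends in one $B_i$. The second moment of that length is at most

$$C\sum_i\int_{B_i}\int_{B_i}\frac{dx\,dx'}{|x-x'|}\le C\sum_i\operatorname{area}(B_i)^{3/2}\le C\sigma.\qquad\square$$

**Lemma A2.** *Let $\mathcal U$ be a family of random variables that contains $(S_i)$ and is independent of $(Z_i)$. Let $\boldsymbol\delta,\boldsymbol\delta'\in\mathbb R^n$ be functions of $\mathcal U$. For measurable $0\le\Psi\le1$ and $M>0$,*

$$E\Psi(\mathbf y+\boldsymbol\delta,\mathcal U)\le e^{(1+\alpha^2)M/2}\{E\Psi(\mathbf y+\boldsymbol\delta',\mathcal U)^2\}^{1/2}+P\Big(\sum_i\frac{(\delta_i-\delta_i')^2}{S_i^2}>M\Big).$$

**Proof.** The density $f_Z$ satisfies $(\log f_Z)''\ge-(1+\alpha^2)$. Therefore

$$f_Z(z-d)^2/f_Z(z)\le e^{(1+\alpha^2)d^2}f_Z(z-2d).$$

Given $\mathcal U$, this bounds the second moment of the likelihood ratio between the two shifts. Apply Cauchy–Schwarz. □

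In each use below, the vector $(\sqrt n(\delta_i-\delta_i')/S_i)_i$ is a combination, with bounded coefficients, of a fixed number of standard normal vectors. The last probability is then exponentially small for a large fixed $M$.

Put $\varepsilon=n^{-1/5}$. Let $\mathbf G',\mathbf G''$ be new independent standard normal vectors in $\mathbb R^n$. For fixed $\mathbf x$, let $K(\mathbf x)$ be the law of $Q_n(\mathbf x+\varepsilon\mathbf G'/\sqrt n)$.

**Step 1: smoothing the index changes little.** Put $\sigma=\varepsilon\log n/2$ and $s_i=\min(S_i,1/\log n)$. Define

$$V_i^\pm=(S_i^2-s_i^2)^{1/2}G_i''\pm s_iG_i' .$$

Outside an event of probability $o(1/n)$, all $s_i$ equal $1/\log n$, and then $\sigma(\mathbf V^+-\mathbf V^-)=\varepsilon\mathbf G'$.

Let $l$ be the side of $A$ and $\mathbf w$ the first column of $\mathbf W$. Let $m(\mathbf x)$ be the image of Lebesgue measure on $[0,l]$ under $s\mapsto Q_n(\mathbf x+s\mathbf w/\sqrt n)$.

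Take $\mathbf V$ to be either $\mathbf V^+$ or $\mathbf V^-$. Given $\mathbf y$, the law of the $n\times2$ matrix $(\mathbf w,\mathbf V)$ is invariant under right multiplication by rotations. Apply Lemma A1 conditionally to

$$H(z)=Q_n\big(\mathbf y+(z_1\mathbf w+z_2\mathbf V)/\sqrt n\big).$$

With $z$ independent and uniform on the unit disc, and $\boldsymbol\delta'=(z_1\mathbf w+z_2\mathbf V)/\sqrt n$, rotation invariance gives

$$E\|m(\mathbf y+\boldsymbol\delta'+\sigma\mathbf V/\sqrt n)-m(\mathbf y+\boldsymbol\delta')\|^2\le C\sigma\log^2n .$$

By Lemma A2, the first moment is at most $C\sqrt\sigma\log n$ when $\boldsymbol\delta'$ is replaced by $\boldsymbol\delta=(\mathbf Wh-\sigma\mathbf V^-)/\sqrt n$, uniformly in $h\in A$. Use this for both signs and apply the triangle inequality:

$$E\|m(\mathbf x_h+\varepsilon\mathbf G'/\sqrt n)-m(\mathbf x_h)\|\le C\sqrt\sigma\log n .$$

Integrate $h$ over the face of $A$ on which $h_1$ is smallest, and average over $\mathbf G'$. We obtain

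$$\Big\|\mu_A-\int_AK(\mathbf x_h)\,dh\Big\|=O_P(n^{-1/10}\log^{3/2}n)=o_P(n^{-\kappa}).\tag{A1}$$

For large $n$, the map (3) is a diffeomorphism that multiplies the density of an observation by $1+O(n^{-1/2})$, uniformly. The perturbed sample is therefore contiguous to the original one, and (A1) also holds with tildes.

**Step 2: the smoothed index does not detect the perturbation.** We have $\tilde x_{h,i}=x_{h,i}+\beta_n(x_{h,i},W_i)/n$, where

$$\beta_n(y,w)=(t^\top h)\,\beta(y-w^\top h/\sqrt n,\,w).$$

Thus $\|K(\tilde{\mathbf x}_h)-K(\mathbf x_h)\|$ is a function of $(\mathbf x_h,\mathbf W)$. By Lemma A2, its expectation is $O(n^{-1/10})$ provided that

$$E\|K(\mathbf y+\mathbf b/n)-K(\mathbf y)\|^2\le Cn^{-1/5},\qquad b_i=\beta_n(Y_i,W_i).\tag{A2}$$

To prove (A2), condition on $\mathbf y$ and put $\boldsymbol\zeta=\mathbf b/(\varepsilon\sqrt n)$. Its coordinates are independent. Since $\beta$ is smooth, compactly supported and conditionally centered,

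$$|\zeta_i|\le C/(\varepsilon\sqrt n),\qquad |E\zeta_i|\le C/(\varepsilon n).$$

The measure $K(\mathbf y+\mathbf b/n)$ is the law of $Q_n(\mathbf y+\varepsilon(\mathbf G'+\boldsymbol\zeta)/\sqrt n)$ given $\boldsymbol\zeta$. Let $\bar K$ be its average over $\boldsymbol\zeta$.

With $\boldsymbol\zeta'$ an independent copy, the chi-square divergence of the law of $\mathbf G'+\boldsymbol\zeta$ from that of $\mathbf G'$ is

$$\prod_iEe^{\zeta_i\zeta_i'}-1\le\exp\Big\{\sum_i\big[(E\zeta_i)^2+(E\zeta_i^2)^2\big]\Big\}-1\le\frac C{\varepsilon^4n}.$$

Hence $\|\bar K-K(\mathbf y)\|^2\le Cn^{-1/5}$.

For the fluctuation around $\bar K$, fix a Borel set $B\subset\mathbb R^n$ and put $\Psi(\boldsymbol\zeta)=P(\mathbf G'+\boldsymbol\zeta\in B\mid\boldsymbol\zeta)$. Setting $\zeta_i$ to zero changes $\Psi$ by

$$E\big[1_B(\mathbf G'+\boldsymbol\zeta)(L_i-1)\mid\boldsymbol\zeta\big],\qquad L_i=e^{-\zeta_iG_i'-\zeta_i^2/2}.$$

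Given $\boldsymbol\zeta$, the variables $L_i-1$ are orthogonal. By Bessel's inequality, the squares of these changes sum to at most $\max_i(e^{\zeta_i^2}-1)\le Cn^{-3/5}$. The Efron–Stein inequality gives $\operatorname{Var}\Psi\le Cn^{-3/5}$.

Apply this bound to the preimages of the open and closed half-lines at the $j/m$ quantiles of $\bar K$, with $m=\lceil n^{1/5}\rceil$. By monotonicity,

$$E\|K(\mathbf y+\mathbf b/n)-\bar K\|^2\le C(mn^{-3/5}+m^{-2})\le Cn^{-2/5}.$$

This proves (A2), uniformly in $h\in A$. Integrating over $A$ and using both versions of (A1) proves the proposition. □

### *Appendix A.2. Proof of Theorem 1*

We use Hájek's convolution theorem [13, Chapter 8] in the following form. Let $(P_s)$ be differentiable in quadratic mean at $s=0\in\mathbb R^q$, with nonsingular information $\mathcal I$. Suppose that possibly randomized statistics $\hat h_n$ satisfy $\hat h_n-t\Rightarrow L$ under $P^n_{t/\sqrt n}$ for every $t$, with $L$ independent of $t$. Then $L$ is the convolution of $N_q(0,\mathcal I^{-1})$ with a probability measure. The theorem also applies along subsequences.

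Work along a subsequence on which $\hat h_n\Rightarrow L$. Let $(a,c)$ attain $J$, and put $g=g_{a,c}$.

**Step 1: a family of perturbations.** For $\beta$ as in (3), let $P_s$ be the law of

$$W^*=W+\{a+cY+\beta(X)\}s,\qquad Y^*=Y-s^\top W^* .$$

For small $s$ this map is a compactly supported smooth perturbation of the identity followed by an affine map. By the derivative bounds of Section 2.1, the log-density of $P_s$ has uniformly bounded first and second derivatives in $s$ near zero. The family is therefore differentiable in quadratic mean, with score

$$\ell_{a,c}-\nabla_w(\beta f)/f.\tag{A3}$$

In particular, $P^n_{t/\sqrt n}$ is contiguous to $P_0^n$.

Take $s=t/\sqrt n$, and let a star mark quantities computed from the transformed sample. We have

$$Y^*+\frac{(t+h')^\top W^*}{\sqrt n}=\Big(1+\frac{c\,t^\top h'}n\Big)Y+\frac{h'^\top\tilde W}{\sqrt n}+\frac{a\,t^\top h'}n .$$

Invariance of the index gives, for bounded $h$ and large $n$,

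$$\tilde\Lambda_n(h)=\Lambda_n^*\Big(t+\frac h{1-c\,t^\top h/n}\Big).\tag{A4}$$

**Step 2: $\hat h_n^*-t\Rightarrow L$.** By contiguity, $\hat h_n^*$ is tight. Let $B$ be a large cube centered at zero, and place on it an independent Poisson process of intensity $\lambda_n$. Let $U_n$ and $\tilde U_n$ be its best points for $\Lambda_n$ and $\tilde\Lambda_n$. Break ties by independent uniform marks, and use the value zero if there are no points.

We first choose $\lambda_n$ so that, for every bounded Lipschitz $\varphi$,

$$\lim_{B\uparrow\mathbb R^q}\limsup_n\Big(|E\varphi(\hat h_n)-E\varphi(U_n)|+|E\varphi(\hat h_n^*-t)-E\varphi(\tilde U_n)|\Big)=0.\tag{A5}$$

In case (a), the coordinate $\theta$ of a random direction has a smooth positive density $\pi_0$. Take $\lambda_n=\pi_0(0)N_nn^{-q/2}$. The search points $\sqrt n\,\theta_j$ in $B$ form a binomial process with intensity $\lambda_n(1+O(n^{-1/2}))$. Its total variation distance from the Poisson process is $O(\lambda_nn^{-1/2})=o(1)$. The same holds after the change of variable in (A4). A global winner lying in a region is also the winner within that region, so tightness gives (A5).

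In case (b), take $\lambda_n=n^{\kappa'}$ with $\kappa<\kappa'<1/10$, and apply (b) with $M>\operatorname{diam}B$. When $B$ contains the ball of radius $r$ about $\hat h_n$, the Poisson process hits the peak set except with probability $o(1)$. In that event $|U_n-\hat h_n|\le r$. Condition (b) also holds for the starred sample by contiguity, and the map in (A4) tends to a translation in $C^1$ on compact sets. Since $r$ is arbitrary, (A5) follows.

Now partition $B$ into finitely many small cubes $A_j$. Given the sample, the best pairs (index value, mark) in the different cubes are independent. Order these pairs lexicographically, with an empty cube ranked lowest. The probability that the best pair in $A_j$ is at most $(\tau,u)$ is

$$\exp\big[-\lambda_n\{\mu_{A_j}(\tau,\infty)+(1-u)\mu_{A_j}(\{\tau\})\}\big].$$

Replacing $\mu_{A_j}$ by $\tilde\mu_{A_j}$ changes this by at most $\lambda_n\|\mu_{A_j}-\tilde\mu_{A_j}\|$.

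The event that a given cube wins is monotone in each of these pairs. Replacing their laws one at a time therefore changes its probability by at most

$$\lambda_n\sum_j\|\mu_{A_j}-\tilde\mu_{A_j}\|=o_P(1),$$

by Proposition 1. The cubes can be arbitrarily small, so $E\varphi(U_n)-E\varphi(\tilde U_n)\to0$. With (A5), this proves the claim.

Hájek's theorem now applies whenever the covariance matrix $\mathcal I_\beta$ of (A3) is nonsingular.

**Step 3: the least favorable perturbation.** Define $\beta_0$ by

$$\beta_0f=gF-\partial_yF-(a+cy)f.$$

The definition of $g$ and the first identity in (1) give

$$\int\beta_0f\,dw=0,\qquad \nabla_w(\beta_0f)/f=\ell_{a,c}-g(y)w .$$

Thus $\beta_0$ would produce the score $g(Y)W$, whose covariance is $J\,\mathrm{Id}$. It remains to approximate this score using compactly supported functions.

Let $\chi(y)$ be a smooth cutoff. Let $\chi_R(w)$ be a smooth cutoff equal to one on $|w|\le R$ and to zero on $|w|\ge2R$, with gradient $O(1/R)$. Let $\varphi_0$ be a smooth compactly supported density on $\mathbb R^q$. Put

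$$\beta f=\chi(y)\{\chi_R\beta_0f-\varphi_0(w)m_R(y)\},\qquad m_R(y)=\int\chi_R\beta_0f\,dw .$$

This $\beta$ is admissible in (3), and

$$\frac{\nabla_w(\beta f)}f=\chi\Big\{\chi_R(\ell_{a,c}-gw)+\beta_0\nabla\chi_R-\frac{m_R\nabla\varphi_0}f\Big\}.$$

On the support of $\chi$ we have $|\beta_0|\le C(1+|w|^2)$. Hence $m_R\to0$ uniformly there, and $|\beta_0\nabla\chi_R|\le C|w|1\{|w|\ge R\}$, which tends to zero in $L^2(f)$. Letting $R\to\infty$ and then $\chi\uparrow1$ makes (A3) converge to $gw$ in $L^2(f)$. So $\mathcal I_\beta\to J\,\mathrm{Id}$.

Along this approximation, $\hat L(\omega)\exp(\omega^\top\mathcal I_\beta^{-1}\omega/2)$ is a characteristic function, where $\hat L$ is that of $L$. By Lévy's theorem, so is its limit $\hat L(\omega)\exp(|\omega|^2/(2J))$. This proves the convolution statement.

Finally, suppose $\mathcal R<\infty$. Choose increasing $n_j$ with $E\min(|\hat h_{n_j}|^2,j)\le\mathcal R+1/j$. This subsequence is tight. Any limit law has second moment at most $\mathcal R$ and, by the convolution statement, at least $q/J$. □

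### *Appendix A.3. Proof of Theorem 2*

Put $m_j=ES^j$ and $b=\sqrt{2/\pi}$. The standardized third moment of $Y+\theta^\top W$ is (see [4])

$$\gamma(\delta)=\frac{b\delta\{3(m_3-m_1m_2)+(2b^2m_1^3-m_3)\delta^2\}}{(m_2-b^2m_1^2\delta^2)^{3/2}},\qquad \delta=\frac{\alpha}{\sqrt{(1+\alpha^2)(1+|\theta|^2)}}.\tag{A6}$$

Its derivative is a positive multiple of

$$(1-\delta^2)m_2(m_3-m_1m_2)+\delta^2m_1(2b^2m_1m_3-m_2^2).$$

This is positive because $m_3>m_1m_2$, $m_1m_3\ge m_2^2$ and $2b^2>1$. So skewness has a unique, nondegenerate maximum at $\theta=0$.

Sample skewness converges uniformly over directions. With probability tending to one, the set where $Q_n^{\rm opt}>0$ therefore contains a fixed neighborhood of zero and lies in a ball that can be made as small as we wish by decreasing $r$.

On this set we maximize $M_n(\theta)=n^{-1}\sum_i\psi((\mathbf y+\mathbf W\theta)_i^\circ)$. The normal equations in (2) give

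$$Eg(Y)=E\,Yg(Y)=0,\qquad \int g'k=-\int gk'=-J.\tag{A7}$$

The functions $g,g',g''$ are bounded. By the uniform law of large numbers, $M_n$ converges in $C^2$ near zero to its population version. By (A7), standardization contributes nothing to the population Hessian at zero, which equals $E[g'(Y)WW^\top]=-J\,\mathrm{Id}$. For small $r$, with probability tending to one, the eigenvalues of $\nabla^2M_n$ thus lie in $[-2J,-J/2]$ throughout the ball.

Let $\hat c$ be the sample regression coefficient of $W$ on $Y$. Then

$$\nabla M_n(0)=\{1+o_P(1)\}\,\frac1n\sum_ig(y_i^\circ)\{W_i-\bar W-(Y_i-\bar Y)\hat c\}.$$

Since $\nu>4$, both $\bar W$ and $\hat c$ are $O_P(n^{-1/2})$. By (A7), their terms are $o_P(n^{-1/2})$.

Also, $y_i^\circ-Y_i$ is an affine function of $Y_i$ with coefficients $O_P(n^{-1/2})$, and $E[g'(Y)W]=E[Yg'(Y)W]=0$. Replacing $y_i^\circ$ by $Y_i$ therefore costs $o_P(n^{-1/2})$. The maximizer satisfies

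$$\hat h_n=\frac1{J\sqrt n}\sum_ig(Y_i)W_i+o_P(1)\ \Rightarrow\ N_q(0,J^{-1}\mathrm{Id}).$$

The Hessian bounds imply (b). If $N_n/n^{q/2}\to\infty$, some search point lies within $o_P(n^{-1/2})$ of the maximizer. The same bounds put the winning point within twice that distance. □

### *Appendix A.4. Proof of Theorem 3*

**(i)** Let $\ell$ be the first coordinate of $\ell_{a,c}$. Integration by parts gives

$$\int\ell\,w_1f\,dw=k'+(a+cy)f_1.$$

So $g_{a,c}(Y)W_1$ is the orthogonal projection of $\ell$ on the functions $\varphi(Y)W_1$, and

$$E\ell^2=\int g_{a,c}^2k\,dy+E\{\ell-g_{a,c}(Y)W_1\}^2 .$$

This proves $I\ge J$. Equality would force $\ell=g_{a,c}(Y)W_1$ at the minimizer for $I$. But $\ell$ is bounded, whereas $W_1$ is unbounded given $Y$. Hence $g_{a,c}=0$, which contradicts $J>0$.

**(ii)** By (1), $J/\alpha^2$ is the squared distance in $L^2(dy/k)$ from $\pi^{-1}(1+(1+\alpha^2)y^2/\nu)^{-\nu/2}$ to the span of $f_1$ and $yf_1$.

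Likewise, $I/\alpha^2$ is the squared distance in $L^2(f)$ from the first coordinate of

$$\frac{\ell_{0,1}}\alpha=wv\,\frac{t_{\nu+p}(\alpha yv)}{T_{\nu+p}(\alpha yv)},\qquad v=\sqrt{\frac{\nu+p}{\nu+|x|^2}},$$

to the span of $-\partial_{w_1}\log f$ and $-y\,\partial_{w_1}\log f$.

By dominated convergence, the Gram matrices are continuous at $\alpha=0$, where the two spanning functions remain linearly independent. In each problem the second spanning function then drops out by parity. Beta integrals give the remaining Gram matrices:

$$\frac{\nu-1}\nu\begin{pmatrix}\{\pi t_\nu(0)\}^{-2}&2t_\nu(0)\\ 2t_\nu(0)&\frac\nu{\nu+1}\end{pmatrix},\qquad \begin{pmatrix}4t_{\nu+p}(0)^2&2t_\nu(0)\frac{\nu+p}{\nu+p+1}\\ 2t_\nu(0)\frac{\nu+p}{\nu+p+1}&\frac{\nu+p}{\nu+p+2}\end{pmatrix}.$$

For the second matrix, use $\nu/(\nu+|X|^2)\sim\mathrm{Beta}(\nu/2,p/2)$ at $\alpha=0$. The Schur complements are $2/\pi$ times the denominator and the numerator of (4), respectively.

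Stirling's expansion gives $\log\rho_m=-1/(2m)+O(m^{-3})$. Therefore, as $\nu\to\infty$,

$$\lim_{\alpha\to0}\frac J{\alpha^2}\sim\frac1{\pi\nu^2},\qquad \lim_{\alpha\to0}\frac I{\alpha^2}\sim\frac{p+2}{\pi\nu^2}.\tag{A8}$$

**(iii)** Method 1 is affine equivariant, so we may use standardized canonical coordinates. Up to permutation of indices, the nonzero third cumulants are

$$\mathcal C_{111}=\gamma_*,\qquad \mathcal C_{1jj}=\omega:=\frac{b\delta(m_3-m_1m_2)}{m_2\sqrt{\operatorname{Var}Y}}\quad(j\ge2),$$

where $\delta=\alpha/\sqrt{1+\alpha^2}$. By (A6), $R:=\gamma_*/\omega\to3$ as $\alpha\to0$.

The matrix $(\sum_{k,l}\mathcal C_{ikl}\mathcal C_{jkl})_{ij}$ is diagonal. Its first entry is $(R^2+q)\omega^2$ and its other entries are $2\omega^2$, so its top eigenvalue is simple for small $\alpha$.

For $\nu>6$, $\sqrt n(\hat{\mathcal C}-\mathcal C)$ converges to a centered Gaussian tensor $N$. First-order perturbation of the top eigenvector gives

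$$\omega\sqrt n\,\hat u_j\ \Rightarrow\ \frac{(R+2)N_{11j}+\sum_{k\ge2}N_{jkk}}{R^2+q-2},\qquad j\ge2 .$$

Multiplication by $\hat{\boldsymbol\Sigma}^{-1/2}$ adds to $\sqrt n\,\hat u_j$ a jointly Gaussian term whose variance stays bounded as $\alpha\to0$. Returning to $\theta$ multiplies by $(\operatorname{Var}Y/m_2)^{1/2}\to1$. Neither step affects the limit of $\omega^2V$. The limiting covariance is scalar by rotational symmetry in $W$.

The covariance of $N$ is continuous in the moments up to order six. In the iterated limit it therefore tends to its value under normality. There the entries $N_{11j}$, $N_{jjj}$ and $N_{jkk}$, for $k\ne1,j$, are uncorrelated, with variances $2$, $6$ and $2$. Hence

$$\lim_{\nu\to\infty}\lim_{\alpha\to0}\omega^2V=\frac{50+6+2(p-2)}{(p+6)^2}=\frac{2(p+26)}{(p+6)^2}.$$

Finally, $m_3-m_1m_2=m_1\nu/\{(\nu-2)(\nu-3)\}$, so $\lim_{\alpha\to0}\omega^2/\alpha^2\sim2/(\pi\nu^2)$. By (A8), $J/\omega^2\to1/2$ in the iterated limit, which completes the proof. □

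## References

1. Huber, P.J. Projection pursuit. *Ann. Stat.* **1985**, *13*, 435–475.
2. Loperfido, N. Canonical transformations of skew-normal variates. *Test* **2010**, *19*, 146–165.
3. Arevalillo, J.M.; Navarro, H. Skewness-kurtosis model-based projection pursuit with application to summarizing gene expression data. *Mathematics* **2021**, *9*, 954.
4. Arevalillo, J.M.; Navarro, H. Data projections by skewness maximization under scale mixtures of skew-normal vectors. *Adv. Data Anal. Classif.* **2020**, *14*, 435–461.
5. Loperfido, N. Skewness-based projection pursuit: A computational approach. *Comput. Stat. Data Anal.* **2018**, *120*, 42–57.
6. Hyvärinen, A. One-unit contrast functions for independent component analysis: A statistical analysis. In *Neural Networks for Signal Processing VII*; IEEE, 1997; pp. 388–397.
7. Virta, J.; Nordhausen, K. On the optimal non-linearities for Gaussian mixtures in FastICA. In *Latent Variable Analysis and Signal Separation*; Springer, 2017.
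8. Tichavský, P.; Koldovský, Z.; Oja, E. Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis. *IEEE Trans. Signal Process.* **2006**, *54*, 1189–1203.
9. Radojičić, U.; Nordhausen, K.; Virta, J. Large-sample properties of blind estimation of the linear discriminant using projection pursuit. *arXiv* **2021**, arXiv:2103.04678.
10. Auddy, A.; Yuan, M. Large dimensional independent component analysis: Statistical optimality and computational tractability. *arXiv* **2023**, arXiv:2303.18156.
11. Capitanio, A. On the canonical form of scale mixtures of skew-normal distributions. *Statistica* **2020**, *80*, no. 2.
12. Golse, F.; Lions, P.-L.; Perthame, B.; Sentis, R. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* **1988**, *76*, 110–125.
13. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
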